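\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{WT}{Whitney's Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\title{Whitney extension theorems for semistrictly quasiconvex, pseudoconvex and second-order pseudoconvex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradients of a smooth quasiconvex objective at two solutions of a program with a convex feasible set are known to be positive multiples of each other. We ask for the complete list of such relations between values and gradients. We give three conditions which are necessary and sufficient for values and gradients, prescribed on an arbitrary compact subset of $\R^s$, to come from a continuously differentiable semistrictly quasiconvex function. This is a counterpart of the extension theorem of Azagra and Mudarra for convex functions. The same problem is solved for pseudoconvex functions on compact sets and for second-order pseudoconvex functions on finite sets. Finite data with nonzero gradients can be tested on subsets of $s+1$ points, and this number is sharp.
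\end{abstract}

\section{Introduction}

Characterizations of solution sets rest on relations between the gradients of the objective function at different points. Mangasarian \cite{man88} showed that a convex objective has the same gradient at all solutions. For a $C^1$ quasiconvex objective $F$, Ivanov \cite{iv19} showed that either the gradient vanishes at all solutions, or it has the same direction at all of them. Accordingly, the five descriptions of the solution set of a second-order pseudoconvex program in \cite[Theorem 2]{iv13} all contain the condition
\begin{equation}\label{p}
\nabla F(x)=p(x)\nabla F(\bar x),\qquad p(x)>0,
\end{equation}
where $\bar x$ is a known solution and the factor $p$ is left unspecified.

Are there further relations, and what is their complete list? In other words, we want to know when the following problem has a $C^1$ solution in a given class of generalized convex functions:

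\bigskip
Find $F$ such that $\quad F=f\quad$ and $\quad\nabla F=G\quad$ on $E$.\hfill(EP)

\bigskip\noindent
Throughout the paper, $E\subset\R^s$ is a nonempty compact set, and $f:E\to\R$ and $G:E\to\R^s$ are continuous.

For convex functions the answer is due to Azagra and Mudarra \cite[Theorem 1.10]{am17}. A solution exists if and only if $f(y)\ge f(x)+\ip{G(x)}{y-x}$ for all $x,y\in E$, with $G(y)=G(x)$ in the case of equality. So Mangasarian's relation is the only one to be added to the gradient inequality. Noncompact sets and sharp Lipschitz constants are treated in \cite{am19,mu26}. For quasiconvex functions, De Bernardi and Vesel\'y \cite{dv26} study continuous, uniformly continuous and Lipschitz extensions from convex sets, without prescribed gradients. In revealed preference theory, smooth utilities are fitted to finitely many gradient directions \cite{cr87}, but the values and the lengths of the gradients are free. We know of no earlier solution of (EP) for pseudoconvex or semistrictly quasiconvex functions, even for finite $E$.

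In Section \ref{s3}, we derive three necessary conditions. The first is the usual supporting half-space inequality. The second is a form of Whitney's condition in which a point is replaced by a half-space. The third says that the reciprocal of the factor $p$ in (\ref{p}) is affine. It follows from a harmonic mean formula which is familiar in the study of quasiconcave envelopes \cite{cs03,ls07}.

Section \ref{s4} contains the main result: these conditions are sufficient for a semistrictly quasiconvex solution. Following \cite{am17}, we start from the envelope of a smooth function which lies above an explicit lower barrier. In the convex case this finishes the proof, because the convex envelope is $C^1$ \cite{kk01}. The quasiconvex envelope may have corners and non-minimal plateaus, as a double well with unequal depths shows. We prove that it is nevertheless strictly differentiable where the lower barrier meets an upper one. We then remove the other singularities by infinitely many shallow cuts. This step adapts the gluing by smoothed maxima of Richberg \cite{ri68}; see also \cite{az13}.

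In Section \ref{s5}, we solve (EP) for pseudoconvex functions. We also solve it for second-order pseudoconvex functions when $E$ is finite, or when no non-minimal stationary points are prescribed. Infinite sets with such stationary points are not treated for this last class.

\section{Preliminaries}

Let $F$ be a $C^1$ function on an open convex set $\Gamma\subset\R^s$. It is \emph{quasiconvex} if its sublevel sets are convex. It is \emph{semistrictly quasiconvex} if $F(y)<F(x)$ implies that $F<F(x)$ on the open segment between $x$ and $y$. It is \emph{pseudoconvex at} $x$ if $F(y)<F(x)$ implies $\ip{\nabla F(x)}{y-x}<0$, and \emph{pseudoconvex} if this holds at all points. Put
\[
F''(x,v)=\lim_{\tau\downarrow0}2\tau^{-2}\bigl[F(x+\tau v)-F(x)-\tau\ip{\nabla F(x)}{v}\bigr]\in[-\infty,+\infty],
\]
whenever the limit exists. Following Ginchev and Ivanov (see \cite[Definition 1]{iv13}), we call $F$ \emph{second-order pseudoconvex} if $F(y)<F(x)$ implies that either $\ip{\nabla F(x)}{y-x}<0$, or this product is zero and $F''(x,y-x)$ exists and is negative.

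For $u\ne0$ we write
\[
H(x,u)=\{z\in\R^s\mid\ip{u}{z-x}\ge0\}.
\]
If a differentiable function attains its minimum over $H(x,u)$ at $y$, then its gradient at $y$ is a nonnegative multiple of $u$. If this gradient is nonzero, then $y$ lies on the boundary of $H(x,u)$.

The next facts are known; see \cite[Chapter 9]{man69} and \cite[Lemmas 2 and 3]{iv13}.

\begin{lemma}\label{known}
{\rm(a)} For $C^1$ functions, each of the following properties implies the next: pseudoconvex, second-order pseudoconvex, semistrictly quasiconvex, quasiconvex.

{\rm(b)} If $F$ is quasiconvex and $F(y)\le F(x)$, then $\ip{\nabla F(x)}{y-x}\le0$. Hence, if $\nabla F(x)\ne0$, then $F\ge F(x)$ on $\Gamma\cap H(x,\nabla F(x))$, that is, $F$ is pseudoconvex at $x$.
\end{lemma}

\begin{WT}[\cite{wh34}]
Problem {\rm(EP)} has a solution in $C^1(\R^s)$ if and only if $f(x)-f(y)-\ip{G(y)}{x-y}=o(\norm{x-y})$ uniformly for $x,y\in E$, as $\norm{x-y}\to0$.
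\end{WT}

A function $Q$ is \emph{strictly differentiable} at $z$, with gradient $g$, if for each $\eps>0$ the function $Q-\ip g\cdot$ is $\eps$-Lipschitz near $z$. For a Lipschitz function this holds if and only if $\nabla Q(z^k)\to g$ whenever $z^k\to z$ through points of differentiability. The gradient is continuous on the set of points of strict differentiability.

The following lemma is a version of the harmonic mean formula from \cite{cs03,ls07}. We prove it in the form that we need.

\begin{lemma}\label{mult}
Let $Q\le h$ be functions on $\Gamma$, with $Q$ quasiconvex. Let $z=\sum_i\lambda_iz_i$ be a convex combination such that $h(z_i)\le Q(z)$ for all $i$. Suppose that $Q$ is differentiable at $z$ and $h$ is differentiable at each $z_i$. Then there are $\theta_i\ge0$ with $\sum_i\theta_i=1$ such that
\[
\lambda_i\nabla Q(z)=\theta_i\nabla h(z_i)\quad\text{for all }i.
\]
\end{lemma}

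\begin{proof}
For any vectors $v_i$ and for $\tau\downarrow0$ we have
\[
Q\Bigl(z+\tau\sum_i\lambda_iv_i\Bigr)\le\max_ih(z_i+\tau v_i)\le Q(z)+\tau\max_i\ip{\nabla h(z_i)}{v_i}+o(\tau).
\]
Thus $\sum_i\ip{\lambda_i\nabla Q(z)}{v_i}\le\max_i\ip{\nabla h(z_i)}{v_i}$. A linear form in $(v_i)_i$ which is dominated by the maximum of finitely many linear forms is a convex combination of them.
\end{proof}

\section{Necessary conditions for an extension}\label{s3}

We first determine the factor in (\ref{p}).

\begin{proposition}\label{affine}
Let $F\in C^1(\Gamma)$ be quasiconvex, and let $\nabla F(x)\ne0$. Then there is an affine function $\ell$, positive on the set
\[
D=\{y\in\Gamma\mid F(y)\le F(x),\ \ip{\nabla F(x)}{y-x}=0\},
\]
such that $\nabla F(y)=\nabla F(x)/\ell(y)$ for all $y\in D$.
\end{proposition}

\begin{proof}
The set $D$ is convex. By Lemma \ref{known}(b), its points minimize $F$ over $\Gamma\cap H(x,\nabla F(x))$. Hence $F(y)=F(x)$ and $\nabla F(y)=p(y)\nabla F(x)$ on $D$, with $p\ge0$ continuous. Let $z=\lambda_1y_1+\lambda_2y_2$ be a convex combination of points of $D$ with positive weights. Lemma \ref{mult}, with $Q=h=F$, gives $\lambda_ip(z)=\theta_ip(y_i)$. Taking $y_1=x$ and $z$ close to $x$, we see that $p>0$ on $D$. Now divide by $p(y_i)$ and add. We obtain $1/p(z)=\lambda_1/p(y_1)+\lambda_2/p(y_2)$, so $1/p$ is affine on $D$.
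\end{proof}

If $x$ minimizes $F$ over a convex set, then the solution set is convex and $F$ is constant on it, so it lies in $D$. Therefore $1/p$ is affine in (\ref{p}) whenever $\nabla F(\bar x)\ne0$.

We return to (EP). If $G$ vanishes at every minimizer of $f$ on $E$, let $E_0$ be the set of these minimizers. Otherwise put $E_0=\emptyset$. No point of $E\setminus E_0$ can be a global minimizer of a solution.

\begin{definition}\label{def}
We call the data $(f,G)$ \emph{compatible} if there is a relatively closed set $N\subset(E\setminus E_0)\times\{u\mid\norm u=1\}$, whose first projection is all of $E\setminus E_0$, such that the following conditions hold.
\begin{itemize}
\item[(C1)] If $(x,u)\in N$, $y\in E$ and $f(y)\le f(x)$, then $\ip u{y-x}\le0$.
\item[(C2)] For every $\eps>0$ there is $\delta>0$ such that
\[
f(x)\le f(y)+\ip{G(y)}{z-y}+\eps\norm{z-y}
\]
whenever $(x,u)\in N$, $y\in E$, $z\in H(x,u)$ and $\norm{z-y}\le\delta$.
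\item[(C3)] For every $x\in E$ with $G(x)\ne0$ there is an affine function $\ell_x$ such that $\ell_x(y)G(y)=G(x)$ for all $y\in E$ with $f(y)=f(x)$ and $\ip{G(x)}{y-x}=0$.
\end{itemize}
\end{definition}

Condition (C2) with $y=x$ gives $G(x)=\norm{G(x)}u$. Thus there is a choice of $u$ only at the zeros of $G$. Three-point inequalities of a similar shape are used for convex extensions in \cite{az19}.

\begin{theorem}\label{nec}
If {\rm(EP)} has a $C^1$ semistrictly quasiconvex solution on an open convex set $\Gamma\supset E$, then the data are compatible. If $G$ has no zeros in $E\setminus E_0$, the same holds for a $C^1$ quasiconvex solution.
\end{theorem}

\begin{proof}
Let $F$ be the solution. Let $N$ consist of the pairs $(x,u)$ such that $x\in E\setminus E_0$, $\norm u=1$ and $F\ge F(x)$ on $\Gamma\cap H(x,u)$. This set is relatively closed, because $F$ is continuous. Every $x\in E\setminus E_0$ occurs in it, because $x$ can be separated from the nonempty open convex set $\{F<F(x)\}$.

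Suppose that (C1) fails. Then $y$ is an interior point of $H(x,u)$ with $F(y)=F(x)$. So it is a local minimizer which is not global, contrary to semistrict quasiconvexity. If $G(x)\ne0$, then $u=G(x)/\norm{G(x)}$, and (C1) already follows from Lemma \ref{known}(b).

Condition (C2) follows from $F(x)\le F(z)$ and from the uniform continuity of $\nabla F$ near $E$. Condition (C3) follows from Proposition \ref{affine}.
\end{proof}

Let the data be compatible. For $(x,u)\in N$ put
\[
E(x,u)=\{y\in E\cap H(x,u)\mid f(y)=f(x)\},\qquad D(x,u)=\conv E(x,u).
\]
We call $D(x,u)$ a \emph{face}. By (C1), it lies in the boundary of $H(x,u)$.

\begin{lemma}\label{faces}
Let the data be compatible and $(x,u)\in N$. Then $f\ge f(x)$ on $E\cap H(x,u)$, and one of the following holds:
\begin{itemize}
\item[\rm(i)] $G=0$ on $E(x,u)$;
\item[\rm(ii)] $G=u/\ell$ on $E(x,u)$, where $\ell$ is affine and positive on $D(x,u)$.
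\end{itemize}
\end{lemma}

\begin{proof}
The first claim is (C2) with $z=y$. For $y\in E(x,u)$, condition (C2) shows that $\ip uv\ge0$ implies $\ip{G(y)}v\ge0$. Hence $G(y)=\norm{G(y)}u$. If $G(y)\ne0$ for one such $y$, then (C3) at $y$ gives (ii) with $\ell=\ell_y/\norm{G(y)}$.
\end{proof}

The face is called \emph{singular} in case (i) and \emph{regular} in case (ii).

In the convex case, solvability of (EP) can be tested on pairs of points. The next examples show that each of (C3) and (C2) prevents this here.

\begin{example}\label{ex1}
Let $s\ge2$. Let $E$ consist of the $s$ vertices and the barycenter of a simplex of dimension $s-1$, which lies in a hyperplane with unit normal $u$. Put $f=0$. Put $G=u$ at the vertices and $G=2u$ at the barycenter. Then (C1) and (C2) hold, and the gradients are related as in (\ref{p}). But (C3) fails, so there is no $C^1$ quasiconvex solution.
\end{example}

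\begin{example}
Let $t_k=4^{-k}$. Let $E\subset\R^2$ consist of $(0,0)$, $(1,0)$ and the points $x_k=(0,3t_k)$, $y_k=(1,t_k)$, $k\ge1$. Let $f$ be the second coordinate. Put $G(x_k)=(t_k,1)$, and $G=(0,1)$ at the other points. Then Whitney's condition, (C1) and (C3) hold. Moreover, $f(y)<f(x)$ implies $\ip{G(x)}{y-x}<0$. By Theorems \ref{pc} and \ref{fin} below, every finite part of the data has a pseudoconvex extension. However, $z_k=(1,2t_k)$ belongs to $H(x_k,G(x_k))$, and
\[
f(x_k)-f(y_k)-\ip{G(y_k)}{z_k-y_k}=t_k=\norm{z_k-y_k}.
\]
So (C2) fails, and there is no $C^1$ quasiconvex solution.
\end{example}

\section{Sufficient conditions for a semistrictly quasiconvex extension}\label{s4}

\begin{theorem}\label{main}
Problem {\rm(EP)} has a semistrictly quasiconvex solution $F\in C^1(\R^s)$ if and only if the data are compatible. In that case $F$ can be chosen so that:
\begin{itemize}
\item[\rm(a)] its sublevel sets are compact;
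\item[\rm(b)] its stationary points are exactly its global minimizers and the points of the singular faces;
\item[\rm(c)] it is $C^\infty$ outside the faces and the set of its global minimizers.
\end{itemize}
\end{theorem}

Necessity was proved in Theorem \ref{nec}. In the rest of the section the data are compatible and $N$ is fixed.

\medskip\noindent\textbf{Normalization.}
Suppose that $E_0=\emptyset$. Take a minimizer $a$ of $f$ with $G(a)\ne0$, and put $z_*=a-\tau G(a)$ with a small $\tau>0$. If $z_*\in H(x,u)$ for some $(x,u)\in N$, then (C2) with $y=a$ and $\eps=\norm{G(a)}/2$ gives $f(x)<f(a)$, which is impossible. Since $N$ is compact in this case, a neighborhood of $z_*$ misses all these half-spaces, and hence misses $E$. Add $z_*$ to $E$, with $f(z_*)=f(a)-1$ and $G(z_*)=0$. The new data are compatible, with the same $N$ and the same faces.

After adding a constant to $f$, we may therefore assume that
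\[
\min f=0,\qquad E_0=\{f=0\}\ne\emptyset.
\]
We fix a point $z_*\in E_0$. By Lemma \ref{faces}, it lies in none of the half-spaces $H(x,u)$, $(x,u)\in N$.

\medskip\noindent\textbf{Two barriers.}
Put $C_t=\conv\{y\in E\mid f(y)\le t\}$ and
\begin{align*}
F_-(z)&=\sup\bigl(\{0\}\cup\{f(x)\mid(x,u)\in N,\ z\in H(x,u)\}\bigr),\\
F_+(z)&=\inf\{t\mid z\in C_t\}\in[0,+\infty].
\end{align*}
For $c>0$ the set $\{(x,u)\in N\mid f(x)\ge c\}$ is compact. Hence the supremum is attained and $F_-$ is upper semicontinuous. By Carath\'eodory's theorem and compactness, $\{F_+\le t\}=C_t$, so $F_+$ is lower semicontinuous.

We shall often use the fact that a half-space which contains a convex combination also contains one of its points with positive weight. With Lemma \ref{faces}, this gives $F_-\le F_+$. Thus the set
\[
R=\{z\mid F_-(z)=F_+(z)\}
\]
is compact. By (C1) and Lemma \ref{faces},
\begin{equation}\label{face}
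C_{f(x)}\cap H(x,u)=D(x,u)\quad\text{for }(x,u)\in N.
\end{equation}
It follows that $R$ is the union of $C_0$ and all faces. Both barriers equal $0$ on $C_0$ and $f(x)$ on $D(x,u)$. In particular, $E\subset R$ and $F_\pm=f$ on $E$.

Suppose that a regular face $D(x,u)$ meets a face $D(x',u')$. Then $f(x)=f(x')$, and some $y\in E(x,u)$ lies in $H(x',u')$, hence in $E(x',u')$. As $G(y)\ne0$, we get $u'=u$, and the two half-spaces and the two faces coincide. We may therefore extend $G$ to $R$ by putting $G=u/\ell$ on each regular face and $G=0$ elsewhere. Then $G=0$ on $C_0$ and on all singular faces.

\begin{definition}
A Lipschitz function $h\in C^1(\R^s)$ with compact sublevel sets is \emph{admissible} if $h\ge F_-$, $h=f$ on $E$, and
\[
h(z)=F_-(z)\quad\text{implies}\quad z\in R\ \text{ and }\ \nabla h(z)=G(z).
\]
\end{definition}

For an admissible $h$ and $(x,u)\in N$, equality (\ref{face}) gives
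\begin{equation}\label{contact}
y\in H(x,u),\ h(y)\le f(x)\quad\Longrightarrow\quad y\in D(x,u),\ \nabla h(y)=G(y).
\end{equation}

\begin{lemma}\label{exist}
An admissible function exists.
\end{lemma}

\begin{proof}
For every $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{one}
F_-(z)\le f(y)+\ip{G(y)}{z-y}+\eps\norm{z-y}\quad\text{if }y\in E,\ \norm{z-y}\le\delta.
\end{equation}
When $F_-(z)>0$, this is (C2). When $F_-(z)=0$, it holds because $f\ge0$ and $f$ is bounded away from zero on the compact set $\{y\in E\mid\norm{G(y)}\ge\eps\}$.

Take $z\in E$ in (\ref{one}), exchange $z$ and $y$, and use the uniform continuity of $G$. This gives Whitney's condition. Let $W\in C^1(\R^s)$ solve (EP), and put $d_E=\dist(\cdot,E)$. By (\ref{one}),
\[
\omega(r)=\sup_{0<d_E(z)\le r}\frac{\max\{F_-(z)-W(z),0\}}{d_E(z)}
\]
is finite and tends to $0$ with $r$. For $j\in\mathbb Z$ choose a smooth function $\chi_j$ with values in $[0,1]$, equal to $1$ on $\{2^{-j-1}\le d_E\le2^{-j}\}$ and supported in $\{2^{-j-2}\le d_E\le2^{-j+1}\}$, such that $\norm{\nabla\chi_j}\le C2^j$ with $C$ independent of $j$. Then
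\[
W+\sum_{j\in\mathbb Z}2^{-j}\bigl(\omega(2^{-j})+2^{-j}\bigr)\chi_j
\]
is a $C^1$ solution of (EP), and it exceeds $F_-$ outside $E$. It remains to glue it to $\norm z+1+\max f$ far from $E$, by a cutoff function.
\end{proof}

The \emph{envelope} of an admissible function $h$ is
\[
Q(z)=\min\Bigl\{\max_{0\le i\le s}h(z_i)\Bigm|z\in\conv\{z_0,\dots,z_s\}\Bigr\}.
\]
Its sublevel sets are the compact convex sets $\conv\{h\le t\}$. Translating all $z_i$ by one vector, we see that $Q$ is Lipschitz. From $h\ge F_-$ and $h=f$ on $E$ we obtain
\[
F_-\le Q\le\min\{h,F_+\}.
\]

\begin{lemma}\label{env}
The envelope $Q$ of an admissible function $h$ is strictly differentiable at every $z\in R$, with gradient $G(z)$.
\end{lemma}

\begin{proof}
Let $z^k\to z$ be points of differentiability with $\nabla Q(z^k)\to g$. Since $\nabla Q$ is bounded, it suffices to prove that $g=G(z)$. Write
\[
z^k=\sum_{i=0}^s\lambda_i^kz_i^k,\qquad\lambda_i^k>0,\quad\sum_i\lambda_i^k=1,\quad h(z_i^k)\le Q(z^k),
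\]
repeating points if necessary. Passing to a subsequence, we may assume that $\lambda_i^k\to\lambda_i$ and $z_i^k\to z_i$. Then $z=\sum_i\lambda_iz_i$ and $h(z_i)\le t:=Q(z)$.

Suppose first that $z$ lies in $C_0$ or in a singular face $D(x,u)$. Then $\nabla h(z_i)=0$ for some $i$ with $\lambda_i>0$. Indeed, if $t=0$, all $z_i$ minimize $h$. Otherwise some $z_i$ with $\lambda_i>0$ lies in $H(x,u)$, and (\ref{contact}) applies. Lemma \ref{mult} gives in the limit $\lambda_i\norm g\le\norm{\nabla h(z_i)}$. Thus $g=0=G(z)$.

Now let $z$ lie in a regular face $D(x,u)$, on which $G=u/\ell$. Here $t=f(x)>0$. For large $k$, separate $z^k$ from the open convex set $\{Q<Q(z^k)\}$. We get a unit vector $u^k$ such that
\[
h\ge Q\ge Q(z^k)\quad\text{on }H^k:=H(z^k,u^k).
\]
We may assume that $u^k\to u'$ and that the set $I=\{i\mid z_i^k\in H^k\}$ does not depend on $k$. Then $h\ge t$ on $H(z,u')$. This half-space contains some $y\in E(x,u)$, which therefore minimizes $h$ over it. Since $\nabla h(y)=u/\ell(y)$, we conclude that $u'=u$ and $H(z,u')=H(x,u)$.

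Let $i\in I$. By (\ref{contact}), $z_i\in D(x,u)$ and $\nabla h(z_i)=u/\ell(z_i)$. The point $z_i^k$ minimizes $h$ over $H^k$, and $\nabla h(z_i^k)\ne0$ for large $k$. Hence $\nabla h(z_i^k)$ is a positive multiple of $u^k$, and $\ip{u^k}{z_i^k-z^k}=0$. For $i\notin I$ the last product is negative. The weighted sum of all these products is zero, so $I$ contains every index.

Divide the equalities of Lemma \ref{mult} by $\norm{\nabla h(z_i^k)}$ and add them:
\[
\nabla Q(z^k)\sum_i\frac{\lambda_i^k}{\norm{\nabla h(z_i^k)}}=u^k.
\]
In the limit, $g\sum_i\lambda_i\ell(z_i)=u$. Since $\ell$ is affine, $g=u/\ell(z)=G(z)$.
\end{proof}

From now on $d=\dist(\cdot,R)$. The next lemma makes room for the cuts.

\begin{lemma}\label{room}
For every admissible $h$ there is an admissible $\tilde h\le h+d^2$ such that $\tilde h<F_+$ outside $R$.
\end{lemma}

\begin{proof}
Let $Q$ be the envelope of $h$, and put $U=\R^s\setminus R$. By the semicontinuity of the barriers, $U$ has a locally finite cover by bounded open sets $B_j$, $j\ge1$, with $\overline{B_j}\subset U$, such that $F_-<b_j<F_+$ on $\overline{B_j}$ for some constants $b_j$. Let $(\chi_j)$ be a smooth partition of unity subordinate to this cover. Put $d_j=\min\{1,\dist(B_j,R)\}$ and
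\[
h_j=(1-\eps_j)Q_j+\eps_jb_j,
\]
where $Q_j$ is a mollification of $Q$ of radius $\delta_j$. Choose first $\eps_j\in(0,d_j)$ and then $\delta_j\in(0,d_j)$ so small that
\[
F_-<h_j<F_+,\qquad|h_j-Q|\,(1+\sup\norm{\nabla\chi_j})\le2^{-j}d_j^2\qquad\text{on }\overline{B_j}.
\]
This is possible because $(1-\eps_j)Q+\eps_jb_j$ lies strictly between the barriers on $\overline{B_j}$, and by semicontinuity it stays away from both.

Put $\tilde h=\sum_j\chi_jh_j$ on $U$ and $\tilde h=Q$ on $R$. Then $F_-<\tilde h<F_+$ on $U$, and $|\tilde h-Q|\le\min\{1,d^2\}$. By Lemma \ref{env}, $\tilde h$ is differentiable at the points of $R$, with gradient $G$, and $G$ is continuous on $R$. On $U$ we have
\[
\nabla\tilde h=\sum_j\chi_j(1-\eps_j)\nabla Q_j+\sum_j(h_j-Q)\nabla\chi_j.
\]
Both sums are bounded. Let $z\in U$ tend to $z_0\in R$. The second sum has norm at most $d(z)^2$. The first tends to $G(z_0)$, because $Q$ is strictly differentiable at $z_0$ and $\eps_j,\delta_j\le d(z)$ whenever $z\in B_j$. Thus $\tilde h$ is $C^1$, and it is admissible.
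\end{proof}

Together with Lemma \ref{exist}, the following proposition proves Theorem \ref{main}.

\begin{proposition}\label{cut}
For every admissible $h$ there is a semistrictly quasiconvex solution $F\in C^1(\R^s)$ of {\rm(EP)} which has the properties {\rm(a)--(c)} and satisfies $F\le h+2d^2$ near $R$.
\end{proposition}

\begin{proof}
Let $Q$ be the envelope of the function $\tilde h$ from Lemma \ref{room}. Let $L\ge1$ be a Lipschitz constant of $Q$, and put $K_t=\{Q\le t\}$. We have $Q\le h+d^2$, $K_0=C_0$, and $Q<F_+$ outside $R$. Put
\begin{gather*}
\Sigma_R=\{(z,Q(z))\mid z\in R\},\qquad\Sigma=\{(z,Q(z))\mid z\notin R\},\\
\Omega=\{(z,t)\mid t>Q(z)\}.
\end{gather*}

\emph{Step 1. Descent from the points of $R$.} Write $z_\lambda=z+\lambda(z_*-z)$. We claim that
\begin{equation}\label{descent}
Q(z_\lambda)<Q(z)\quad\text{if }z\in R,\ Q(z)>0,\ 0<\lambda\le1.
\end{equation}
Let $t=Q(z)$. Both $z$ and $z_*$ lie in $C_t$, so $F_+(z_\lambda)\le t$. If $Q(z_\lambda)\ge t$, then $Q(z_\lambda)=F_+(z_\lambda)=t$, whence $z_\lambda\in R$. So $z_\lambda\in H(x,u)$ for some $(x,u)\in N$ with $f(x)=t$. This is impossible, since $\ip u{z-x}\le0$ by (C1) and $\ip u{z_*-x}<0$.

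\medskip
\emph{Step 2. The signed distance.} For $t\ge0$ put
\[
\rho(z,t)=\max_{\norm v=1}\ \min_{y\in K_t}\ip v{z-y}=\dist(z,K_t)-\dist(z,\R^s\setminus K_t).
\]
For $t<0$ put $\rho(z,t)=\rho(z,0)+\sqrt{|t|}+|t|$. The function $\rho$ is convex and $1$-Lipschitz in $z$. The function $\rho(z,t)+t/L$ is nonincreasing in $t$, because $K_{t+\tau}$ contains the $\tau/L$-neighborhood of $K_t$. In particular $\rho$ is Borel measurable and locally bounded, although it may have jumps in $t$. Moreover,
\begin{equation}\label{sign}
\begin{array}{ll}
\rho(z,t)\le-(t-Q(z))/L&\text{on }\Omega,\\[2pt]
\rho(z,t)>0&\text{if }z\notin R\text{ and }t<Q(z).
\end{array}
\end{equation}
Let $\rho^*$ be the upper semicontinuous envelope of $\rho$. Then
\begin{equation}\label{star}
\rho^*<0\ \text{ on }\Omega,\qquad\rho^*\le0\ \text{ on }\Sigma_R.
\end{equation}
The first inequality follows from (\ref{sign}). At a point $(z,Q(z))\in\Sigma_R$ with $Q(z)>0$, the second follows from (\ref{descent}), since $z_\lambda\in K_t$ for all $t$ near $Q(z)$. If $Q(z)=0$, it follows from the definition of $\rho$.

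Now let $z_0$ be a boundary point of $R$, and put $t_0=Q(z_0)$, $g=G(z_0)$. There are points arbitrarily close to $z_0$ at which $Q>t_0$. If $t_0=0$, any points outside $R$ will do. If $z_0\in D(x,u)$, take $z_0+\tau u$ with $\tau>0$, since by (\ref{contact}) the set $K_{t_0}$ misses the interior of $H(x,u)$. Such a point lies outside $K_t$ for all $t$ near $t_0$. With (\ref{star}), this shows that $\rho(z,t)\to0$ as $(z,t)\to(z_0,t_0)$.

Fix $\eps>0$. We claim that there is $\tau_0>0$ such that
\begin{equation}\label{transl}
\rho\bigl(z+\tau v,\ t+\tau(\ip gv+\eps)\bigr)\le\rho(z,t)
\end{equation}
for all $(z,t)$ near $(z_0,t_0)$, all unit vectors $v$ and $0\le\tau\le\tau_0$. Put $\alpha=\ip gv+\eps$. By Lemma \ref{env}, there is a ball $B_0$ centered at $z_0$ such that, for all $v$ and all small $\tau\ge0$,
\[
(K_t\cap B_0)+\tau v\subset K_{t+\tau\alpha}.
\]
Let $t\ge0$. If $\rho(z,t)\ge0$, apply this inclusion to the point of $K_t$ nearest to $z$. If $\rho(z,t)<0$, apply it to the ball with center $z$ and radius $|\rho(z,t)|$. This point and this ball lie in $B_0$, because $\rho(z,t)$ is small. We obtain (\ref{transl}).

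Negative $t$ occur only if $t_0=0$, and then $g=0$ and $\alpha=\eps$. Let $|t|\le\eps^2/4$. As long as $t+\tau\eps<0$, the term $\sqrt{|t+\tau\eps|}$ decreases in $\tau$ at a rate of at least $1$, which gives (\ref{transl}). Once $t+\tau\eps$ reaches $0$, the previous case applies. The claim is proved.

Choose a smooth probability density $\eta(y,r)$ on $\R^s\times\R$ which is even in $y$ and has compact support in $\{r>0\}$. Put
\[
\rho_\delta(z,t)=\iint\rho(z-\delta y,t-\delta r)\,\eta(y,r)\,dy\,dr.
\]
This function is $C^\infty$ and convex in $z$, and $\partial_t\rho_\delta\le-1/L$. By convexity in $z$, the symmetry of $\eta$ and (\ref{sign}), we have $\rho_\delta\ge0$ on $\Sigma$. For small $\delta$, inequality (\ref{transl}) passes to $\rho_\delta$. Differentiating it at $\tau=0$ and maximizing over $v$, we get
\begin{equation}\label{cone}
\norm{\nabla_z\rho_\delta+g\,\partial_t\rho_\delta}\le\eps\,|\partial_t\rho_\delta|
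\end{equation}
for all small $\delta$, on a neighborhood of $(z_0,t_0)$ which does not depend on $\delta$.

\medskip
\emph{Step 3. The cuts.} Let $(\bar z,\bar t)\in\Sigma$, and choose $t'$ with $\bar t<t'<F_+(\bar z)$. As $\bar z\notin C_{t'}$, there is an affine function $a$ with $a(\bar z)>1$ and $a<0$ on $C_{t'}$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ for $t\le\bar t$ and to a constant greater than $\max_R|a|$ for $t\ge t'$. The function $q(z,t)=a(z)-\chi(t)$ is negative on $\Sigma_R$, and $q(\bar z,\bar t)>1$. By the Lindel\"of property, there is a sequence $(q_k)_{k\ge1}$ of such functions for which the open sets $\{q_k>1\}$ cover $\Sigma$.

Fix a closed ball $B$ which contains $R$ in its interior. The set
\[
A=\{(z,Q(z)+d(z)^2)\mid z\in B\}
\]
is compact, and $\Sigma_R\subset A\subset\Sigma_R\cup\Omega$. By (\ref{star}), the relatively open sets $A\cap\{M\rho^*+q_k<0\}$ increase with $M>0$ and cover $A$. Hence we can choose
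\begin{equation}\label{M}
M_k\ge k\bigl(1+|q_k(0,0)|+\sup\norm{\nabla q_k}\bigr)
\end{equation}
so that $M_k\rho^*+q_k<0$ on $A$. By upper semicontinuity, there is $\delta_k\in(0,1/k)$ such that
\[
c_k:=M_k\rho_{\delta_k}+q_k<0\quad\text{on }A.
\]
Each $c_k$ is $C^\infty$ and convex in $z$, and
\begin{equation}\label{dt}
-\partial_tc_k\ge M_k|\partial_t\rho_{\delta_k}|\ge M_k/L.
\end{equation}
At every point of $\Sigma$ some $c_k$ exceeds $1$. By (\ref{M}), $q_k/M_k\to0$ locally uniformly. So, by (\ref{sign}), every point of $\Omega$ has a neighborhood on which all but finitely many $c_k$ are negative.

Let $\beta$ be a convex $C^\infty$ function on $\R$ with $\beta=0$ on $(-\infty,0]$, $\beta'>0$ on $(0,\infty)$ and $\beta(1)=1$. The function
\[
\Phi=\sum_k\beta(c_k),
\]
with values in $[0,+\infty]$, is lower semicontinuous, convex in $z$ and nonincreasing in $t$. It vanishes on $A$ and exceeds $1$ on $\Sigma$. On $\Omega$ the sum is locally finite, so $\Phi$ is $C^\infty$ there, and $\partial_t\Phi<0$ at the points of $\Omega$ where $\Phi>0$. For each $z$ we have $\Phi(z,t)=0$ for large $t$, by local finiteness and (\ref{dt}).

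\medskip
\emph{Step 4. The solution.} Define
\[
F(z)=\min\{t\ge Q(z)\mid\Phi(z,t)\le1\}.
\]
The sublevel sets $\{F\le t\}=K_t\cap\{\Phi(\cdot,t)\le1\}$ are compact and convex. On $B$ we have $Q\le F\le Q+d^2\le h+2d^2$. Hence $F=Q$ on $R$, and $F$ is differentiable at the points of $R$, with gradient $G$. In particular, $F$ solves (EP). Its set of global minimizers is $C_0$.

For $z\notin R$, the number $F(z)$ is the only $t>Q(z)$ with $\Phi(z,t)=1$. By the implicit function theorem, $F$ is $C^\infty$ outside $R$, and $\nabla F=-\nabla_z\Phi/\partial_t\Phi$. Thus $\nabla F(z)$ is a convex combination of the vectors $-\nabla_zc_k/\partial_tc_k$, evaluated at $(z,F(z))$, over the indices $k$ with $c_k(z,F(z))>0$.

Let $z\notin R$ tend to a boundary point $z_0$ of $R$, and keep the notation of Step 2. Then $(z,F(z))\to(z_0,t_0)$. Every $c_k$ is negative at $(z_0,t_0)$, so the least of the indices just mentioned tends to infinity. For these indices and for $z$ close to $z_0$, relations (\ref{cone})--(\ref{dt}) give
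\[
\Bigl\Vert-\frac{\nabla_zc_k}{\partial_tc_k}-g\Bigr\Vert\le\eps+\frac{L(1+\norm g)}k.
\]
As $\eps$ is arbitrary, $\nabla F(z)\to G(z_0)$. Since $G$ is continuous on $R$, we have proved that $F\in C^1(\R^s)$.

Let $z\notin R$ and $t=F(z)$. The convex function $\Phi(\cdot,t)$ equals $1$ at $z$ and $0$ at $z_*$. So $\nabla_z\Phi(z,t)\ne0$, and $\nabla F(z)\ne0$. This completes the proof of (a)--(c).

Finally, every point $z$ with $t=F(z)>0$ lies in the closure of $\{F<t\}$. For $z\notin R$ this follows from $\nabla F(z)\ne0$. For $z\in R$ we have $(z_\lambda,t)\in\Omega$ by (\ref{descent}), and $\Phi(z_\lambda,t)=0$ by convexity. As $\Phi$ is continuous on the open set $\Omega$, this gives $F(z_\lambda)<t$. The set $\{F<t\}$ is open and convex, so it contains the open segment from $z$ to any of its points. Thus $F$ is semistrictly quasiconvex.
\end{proof}

\section{Necessary and sufficient conditions for pseudoconvex and second-order pseudoconvex extensions}\label{s5}

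If $G$ has no zeros in $E\setminus E_0$, then $u=G(x)/\norm{G(x)}$ in Definition \ref{def}, and the three conditions involve only the data.

\begin{theorem}\label{pc}
Problem {\rm(EP)} has a pseudoconvex solution in $C^1(\R^s)$ if and only if the data are compatible and $G$ has no zeros in $E\setminus E_0$.

For data without such zeros, compatibility is also equivalent to the existence of a $C^1$ second-order pseudoconvex solution, and to the existence of a $C^1$ quasiconvex solution.
\end{theorem}

\begin{proof}
The stationary points of a pseudoconvex solution are global minimizers, so none of them lies in $E\setminus E_0$. All claims of necessity now follow from Theorem \ref{nec} and Lemma \ref{known}(a). Conversely, compatible data without zeros of $G$ in $E\setminus E_0$ have no singular faces. The solution from Theorem \ref{main} is then stationary only at its global minimizers. It is pseudoconvex by Lemma \ref{known}(b), and hence belongs to the other two classes.
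\end{proof}

\begin{example}
Let $K$ be a compact convex body with $C^1$ boundary and outer unit normal $\nu$. Let $w:\partial K\to(0,\infty)$ be continuous. Then $K=\{F\le0\}$ for a pseudoconvex $F\in C^1(\R^s)$ with $\nabla F=\nu/w$ on $\partial K$ if and only if $w$ is affine on every segment contained in $\partial K$.

Indeed, take $E=\partial K$, $f=0$ and $G=\nu/w$. Condition (C1) holds by convexity, and (C3) is the stated condition on $w$. The points $z$ in (C2) lie outside the interior of $K$. Since $\partial K$ is compact and $C^1$, they satisfy $\ip{\nu(y)}{z-y}\ge-o(\norm{z-y})$ uniformly, so (C2) holds. By Lemma \ref{known}(b), every quasiconvex solution has $\{F\le0\}=K$. For comparison, a convex $F$ exists only if $w$ is constant on each such segment \cite{am17}.
\end{example}

Second-order pseudoconvex functions differ from pseudoconvex ones by having non-minimal stationary points. On infinite sets their data also differ from those of semistrictly quasiconvex functions, as the function $x^3$ on $E=[-1,1]$ shows. On finite sets this second difference disappears.

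\begin{theorem}\label{fin}
Let $E$ be finite. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] {\rm(EP)} has a second-order pseudoconvex solution in $C^1(\R^s)$;
\item[\rm(ii)] {\rm(EP)} has a semistrictly quasiconvex solution in $C^1(\R^s)$;
\item[\rm(iii)] for every $x\in E\setminus E_0$ there is a unit vector $u$ such that, for all $y\in E$,
\begin{align*}
f(y)<f(x)&\quad\text{implies}\quad\ip u{y-x}<0,\\
f(y)=f(x)&\quad\text{implies}\quad\ip u{y-x}\le0,
\end{align*}
and on the set $\{y\in E\mid f(y)=f(x),\ \ip u{y-x}=0\}$ either $G=0$, or $G=u/\ell$ with $\ell$ affine and positive on this set.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{known}(a), (i) implies (ii). By Theorem \ref{nec} and Lemma \ref{faces}, (ii) implies (iii).

Assume (iii), and form $N$ by choosing one $u$ for each $x$. Conditions (C1) and (C3) are clear. Since $E$ and $N$ are finite, (C2) can be checked for each $(x,u)$ and $y$ separately. For small $\delta$ it is void if $y\notin H(x,u)$, and it holds if $f(y)>f(x)$. In the remaining case $y\in E(x,u)$, and then $\ip{G(y)}{z-y}\ge0$ on $H(x,u)$. So the data are compatible. We normalize them as in Section \ref{s4}.

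Let $y\in E\setminus E_0$ with $G(y)=0$. Let $(x_j,u_j)$, $1\le j\le r$, be the pairs in $N$ with $y\in E(x_j,u_j)$. Put $\psi_y(0)=0$ and
\[
\psi_y(v)=\norm v^{3/2-2r}\prod_{j=1}^r\bigl(\min\{\ip{u_j}v,0\}\bigr)^2,\qquad v\ne0.
\]
This function is $C^1$ and positively homogeneous of degree $3/2$. We have $\psi_y(z-y)=0$ for $z\in H(x_j,u_j)$, and $\psi_y(z_*-y)>0$. For all other $y\in E$ put $\psi_y=0$. By the case distinction used for (C2), the function
\[
h_y(z)=f(y)+\ip{G(y)}{z-y}+\norm{z-y}^2-\psi_y(z-y)
\]
exceeds $F_-$ on a punctured neighborhood of $y$. Gluing these functions to $\norm z+1+\max f$ by cutoff functions, we get an admissible $h$ which equals $h_y$ near each $y\in E$. Let $F$ be given by Proposition \ref{cut}.

The function $F$ is pseudoconvex at its global minimizers and at its non-stationary points. It remains to consider a point $z$ of a singular face. Since $F\le h+2d^2$ near $R$, there are $c>0$ and $\lambda_0>0$ such that
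\begin{equation}\label{32}
F\bigl(z+\lambda(z_*-z)\bigr)\le F(z)-c\lambda^{3/2},\qquad0\le\lambda\le\lambda_0,
\end{equation}
whenever $z$ is a point of $E$ in this face. By quasiconvexity, (\ref{32}) holds on the whole face.

Let $F(y)<F(z)$. By continuity, we can write $y=\sigma z_*+(1-\sigma)y'$ with $0<\sigma<1$ and $F(y')<F(z)$. For $0<\tau<1$, the point $z+\tau(y-z)$ is a convex combination of $y'$ and $z+\lambda(z_*-z)$, where $\lambda=\sigma\tau/(1-\tau+\sigma\tau)\ge\sigma\tau$. Hence
\[
F\bigl(z+\tau(y-z)\bigr)\le F(z)-c(\sigma\tau)^{3/2}
\]
for small $\tau$. As $\nabla F(z)=0$, the derivative $F''(z,y-z)$ exists and equals $-\infty$. So $F$ is second-order pseudoconvex.
\end{proof}

The proof uses the fact that the second-order derivative in \cite{iv13} is allowed to be infinite. We do not claim that it can always be made finite.

\begin{corollary}
Let $E$ be finite and let $G$ have no zeros. Then {\rm(EP)} has a $C^1$ pseudoconvex solution if and only if its restriction to every subset of at most $s+1$ points has one. The number $s+1$ cannot be lowered.
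\end{corollary}

\begin{proof}
Suppose that all these restrictions are solvable. By Theorems \ref{pc} and \ref{fin}, it suffices to check (iii) with $u=G(x)/\norm{G(x)}$. The two implications, and the equality $G(y)=\norm{G(y)}u$ on $E(x,u)$, involve only two points. The set $E(x,u)$ lies in a hyperplane, so it has a maximal affinely independent subset which contains $x$ and has at most $s$ points. Let $\ell$ be an affine function equal to $1/\norm G$ on this subset. Adding one point at a time, we see that $\ell=1/\norm G$ on all of $E(x,u)$.

In Example \ref{ex1}, any $s$ points are affinely independent, so the data on them satisfy (iii). This proves sharpness for $s\ge2$. For $s=1$, take two points with $f=0$ and $G=1$.
\end{proof}

\end{document}
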